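\documentclass[10pt,twocolumn]{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{rem}{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb{R}}

\title{\bf Switching Among Minimum-Phase Output Sets:\\
Seamless Tracking Without Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear system with more candidate outputs than inputs can track only a square selection of them at a time. Switching among selections is seamless if each active tracking error obeys a fixed stable linear equation, whatever happens to the other outputs. Existing guarantees require a dwell time and selections that linearize one common state space. We consider any finite family of invertible selections, which may have zero dynamics and need not share a dynamic extension. Near a nominal trajectory, under uniform smoothness bounds, we prove that a finite-dimensional state-feedback controller that is seamless and exponentially stable under arbitrary switching exists if and only if every selection is exponentially minimum phase. The price is an error equation of higher order. We give an explicit order at equilibria, for arbitrary stable poles, and for flat outputs along a trajectory, for a sufficiently fast repeated pole. For globally invertible selections with input-to-state stable internal dynamics, a hybrid version with finite reference preview is semiglobal and tolerates arbitrarily incompatible smooth bounded references. Two linear examples show that linearizing a common extension cannot achieve these guarantees, whatever the gains.
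\end{abstract}

\section{Introduction}

Input--output linearization assigns linear error dynamics to as many outputs as a system has inputs~\cite{Isidori}. When more quantities matter than that, a supervisor must decide which ones to track, and its decision changes with time. An output that stays selected should not be disturbed when the others are replaced.

Mizzoni, van Goor, Bazzana and Franchi~\cite{Melds}, extending~\cite{Unified}, formalized this problem. They draw square selections from a \emph{deck} of outputs, and call a selection a \emph{meld} if it linearizes the whole state by static feedback. Switching among the linearizing laws leaves the shared outputs untouched. It keeps the state bounded if the switches are separated by a dwell time and the references are compatible enough. In~\cite{Dexterity} the same authors treat flat outputs that become melds of one common prolongation. Zero dynamics and singularity avoidance are left open in~\cite{Melds}.

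These restrictions belong to the control architecture and cannot be lifted by a sharper analysis. Three flat outputs of a linear plant may have no common extension. For four minimum-phase selections of a linear plant, every common extension and every choice of gains may fail to be exponentially stable under fast switching (Section~\ref{sec:ex}). This raises the following question.
\begin{quote}
\emph{For which families of output selections can some controller switch seamlessly and stably, however fast the supervisor acts?}
\end{quote}

We answer it for invertible selections, with an exact model and full state feedback. Switching imposes no condition beyond the one needed to track each selection alone. The guarantees are as follows.
\begin{enumerate}
\item \emph{Exact condition.} Locally about a nominal trajectory, such a controller exists if and only if each selection is exponentially minimum phase. The order of the error equation may be large (Theorem~\ref{thm:main}).
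\item \emph{Explicit orders.} Suppose the inverse systems use $\kappa$ output derivatives. For flat outputs, order $2\kappa$ and a fast repeated pole suffice locally, even if each flat output is regular, and selectable, only on part of the trajectory (Theorem~\ref{thm:flat}). At an equilibrium, any stable error equation of order above $\kappa+\zeta$ suffices locally, where $\zeta$ is the degree of a polynomial collecting the zeros (Theorem~\ref{thm:eq}).
\item \emph{Large mismatch.} If the individual linearizing laws keep a compact set safe with a dwell time and a margin, a hybrid controller with finite reference preview does so, up to any tolerance, without one (Theorem~\ref{thm:large}).
\end{enumerate}
The construction gives each output a private memory. This memory holds the higher derivatives of the output while it is active. While the output is inactive, the memory is free, and we use it to make one Lyapunov function decrease in all modes.

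The closest result in switched control is that of Hespanha and Morse~\cite{HM}: stabilizing controllers of a linear time-invariant plant have realizations that are stable under arbitrary switching. Nonminimal realizations also serve for smooth and bumpless transfer~\cite{Niemann,Yame}. We borrow the idea of buying stability with redundant controller states. Those works do not require an output to keep its exact error dynamics across a switch, which is the central constraint here.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:sel} states the problem. Section~\ref{sec:ctrl} reduces it to a matrix inequality, and Section~\ref{sec:guar} proves the theorems. Examples follow in Section~\ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

Consider the smooth system and the deck of outputs
\begin{equation}
\Sigma:\ \dot x=f(t,x,u),\qquad \Delta=\{y_i=h_i(t,x)\}_{i=1}^q,
\end{equation}
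with $x\in\R^n$, $u\in\R^p$ and $t\ge0$. Outputs that depend on $u$ and its derivatives are covered by first adding integrators to $\Sigma$.

We write $D=d/dt$. On functions of $(t,x,u_0,u_1,\dots)$, where $u_k\in\R^p$ stands for the $k$th derivative of $u$, $D$ is the total derivative along $\Sigma$. For a matrix $P$ of full row rank, $P^+=P^\top(PP^\top)^{-1}$. The constant $C$ may change from line to line.

Except in Section~\ref{sec:large}, the analysis is local and the following assumption is in force.

\begin{assumpt}[Nominal trajectory]\label{as:nom}
All variables are deviations from a nominal trajectory known at design time. The maps $f$, $h_i$ and those of Definition~\ref{def:inv} vanish at the origin. They are smooth on a ball independent of $t$, and each of their partial derivatives is bounded there, uniformly in $t$.
\end{assumpt}

\section{Invertible Selections of a Control System}\label{sec:sel}

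\subsection{Selections and Zero Dynamics}

A \emph{selection} is a set $\sigma\subset\{1,\dots,q\}$ with $p$ elements, and $y_\sigma=(y_i)_{i\in\sigma}$.

\begin{defn}[Invertible selection]\label{def:inv}
A selection $\sigma$ is \emph{invertible} with index $\kappa\ge1$ if there is a system
\begin{equation}\label{eq:inv}
\dot\eta=Z_\sigma(t,\eta,y_\sigma,\dots,y_\sigma^{(\kappa)}),\qquad \eta\in\R^{n_\sigma},
\end{equation}
with $n_\sigma\ge0$ and $y_\sigma$ a free signal, such that
\[
(x,u)\mapsto(\eta,y_\sigma)=(\eta_\sigma(t,x),h_\sigma(t,x))
\]
is a bijection from the smooth trajectories of $\Sigma$ to those of \eqref{eq:inv}, with an inverse of the form
\begin{equation}\label{eq:XU}
\begin{aligned}
x&=X_\sigma(t,\eta,y_\sigma,\dots,y_\sigma^{(\kappa-1)}),\\
u&=U_\sigma(t,\eta,y_\sigma,\dots,y_\sigma^{(\kappa)}).
\end{aligned}
\end{equation}
Locally, this is required only while the trajectory and finitely many of its derivatives lie in a fixed ball.
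\end{defn}

\begin{rem}
This is an equivalence in the sense of~\cite{FLMR}. A selection with a vector relative degree is locally invertible, by the normal form of~\cite[Ch.~5]{Isidori}, with $\kappa$ the largest relative degree. The case $n_\sigma=0$ is that of a flat output, and includes all melds. Every jet is realized by a trajectory, so Definition~\ref{def:inv} amounts to identities between functions of jets. In particular, it passes to the linearization at the origin.
\end{rem}

We fix a family $\mathcal M$ of invertible selections and a common index $\kappa$. The dimensions $n_\sigma$ may differ.

\begin{defn}[Minimum phase]
Let $A^0_\sigma(t)=\partial_\eta Z_\sigma(t,0)$. The selection $\sigma$ is \emph{(exponentially) minimum phase} if $\dot\eta=A_\sigma^0(t)\eta$ is uniformly exponentially stable, or if $n_\sigma=0$.
\end{defn}

\subsection{Seamless Controllers}

Each $\sigma$ may be selected at the times in a set $\mathcal T_\sigma$. Except in Theorem~\ref{thm:flat}, $\mathcal T_\sigma=[0,\infty)$. A \emph{switching signal} is a measurable map $t\mapsto\sigma(t)\in\mathcal M$ with $t\in\mathcal T_{\sigma(t)}$. The output $y_i$ is \emph{active} when $i\in\sigma(t)$.

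Let $\varphi$ be a monic Hurwitz polynomial of degree $N$. For references $y_i^d$ of class $C^N$, put
\[
\mu(t)=\max_{i\in\sigma(t),\ k\le N}|D^ky_i^d(t)|.
\]
The references need not be compatible with one another, and $\mu$ takes the place of the compatibility constant of~\cite{Melds}. A \emph{controller} is a differential equation for a finite-dimensional state $c$, together with a formula for $u$. Both may use $t$, $x$, $c$, $\sigma(t)$ and the current derivatives of the references.

\begin{defn}[Seamless controller]
A controller is \emph{seamless with polynomial $\varphi$} if there are $\varepsilon,C,\alpha>0$ with the following property. For every $t_0\ge0$ and every switching signal, if $|(x,c)(t_0)|\le\varepsilon$ and $\mu\le\varepsilon$, then the solution exists for all $t\ge t_0$ and:
\begin{itemize}
\item[\rm(S1)] $\varphi(D)(y_i-y_i^d)=0$ on every interval on which $y_i$ is active;
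\item[\rm(S2)] $|u|\le C(|(x,c)|+\mu)$, and
\begin{align*}
|(x,c)(t)|\le{}& Ce^{-\alpha(t-t_0)}|(x,c)(t_0)|\\
&+C\int_{t_0}^te^{-\alpha(t-\tau)}\mu(\tau)\,d\tau .
\end{align*}
\end{itemize}
\end{defn}

Property (S1) applies from the instant of activation. It says that the error follows one solution of a fixed linear equation, however often the other outputs change.

\section{Output Tracking of Switching Selections}\label{sec:ctrl}

\subsection{Controller State and Selection Maps}

Fix $N\ge\kappa+1$ and $\lambda\ge0$. Put $\delta=D+\lambda$ and write
\[
\varphi(s)=(s+\lambda)^N+\sum_{k<N}\varphi_k(s+\lambda)^k .
\]
Let $\bar x=(x,u_0,\dots,u_{\kappa-1})$. For $k\le\kappa$, let $\xi_{i,k}=\delta^kh_i$, a function of $(t,\bar x)$. For $\kappa<k<N$, let $\xi_{i,k}$ be a new independent variable. These new variables form the \emph{memory} of $y_i$. The closed-loop state is
\[
z=(x,c)=\big(\bar x,\ (\xi_{i,k})_{i\le q,\ \kappa<k<N}\big),
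\]
and the applied input is $u=u_0$. For each selection define
\begin{align*}
\pi_\sigma(t,\bar x)&=\big(\eta_\sigma,(\xi_{i,k})_{i\in\sigma,\,k\le\kappa}\big),\\
\Pi_\sigma(t,z)&=\big(\eta_\sigma,(\xi_{i,k})_{i\in\sigma,\,k<N}\big).
\end{align*}
The lists $(\delta^ky_i)_k$ and $(D^ky_i)_k$ differ by a constant invertible triangular matrix, so $Z_\sigma$, $X_\sigma$ and $U_\sigma$ can be read as functions of $(t,\pi_\sigma)$.

Differentiating \eqref{eq:XU}, and freezing the output derivatives of order above $\kappa$, gives a right inverse of $\pi_\sigma$. Hence $\partial_{\bar x}\pi_\sigma$ and $\partial_z\Pi_\sigma$ have full row rank near the origin, with bounded pseudoinverses.

While $\sigma$ is selected, we want $\omega=\Pi_\sigma(t,z)$ to satisfy, for $i\in\sigma$,
\begin{equation}\label{eq:target}
\begin{aligned}
\dot\eta&=Z_\sigma,\qquad \delta\xi_{i,k}=\xi_{i,k+1}\quad(k<N-1),\\
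\delta\xi_{i,N-1}&=-\textstyle\sum_{k<N}\varphi_k\xi_{i,k}+v_i,
\end{aligned}
\end{equation}
where $v_i=\varphi(D)y_i^d$. We abbreviate this as $\dot\omega=G_\sigma(t,\omega,v)$. A vector field $F_\sigma$ is a \emph{lift} of $G_\sigma$ if
\[
\partial_t\Pi_\sigma+\partial_z\Pi_\sigma\,F_\sigma=G_\sigma(t,\Pi_\sigma,v).
\]

\begin{prop}\label{prop:lift}
The $x$-component of every lift is $f(t,x,u_0)$. Thus, for any family of lifts, $\dot z=F_{\sigma(t)}$ is the closed loop of $\Sigma$ with a controller. Its solutions satisfy {\rm(S1)}.
\end{prop}
\begin{proof}
By Definition~\ref{def:inv}, $x=X_\sigma(t,\pi_\sigma)$ and $u_0=U_\sigma(t,\pi_\sigma)$ identically. Moreover, the derivative of $X_\sigma$ along \eqref{eq:target} is $f(t,X_\sigma,U_\sigma)$. This proves the first claim.

Neither the functions $\xi_{i,k}$ nor their equations in \eqref{eq:target} depend on which $\sigma\ni i$ is selected. While $y_i$ is active, these functions are absolutely continuous in time and satisfy those equations. Since $\xi_{i,0}=y_i$, we get $\varphi(D)y_i=v_i$.
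\end{proof}

In closed loop, $u_1,u_2,\dots$ need not be the derivatives of $u_0$. Likewise, $\xi_{i,k}$ need not equal $\delta^ky_i$ when $y_i$ is inactive. A common prolongation does not have this freedom.

\subsection{Control Law}

It remains to choose lifts with a common Lyapunov function. Let $P_\sigma(t)=\partial_z\Pi_\sigma(t,0)$ and $A_\sigma(t)=\partial_\omega G_\sigma(t,0,0)$. For a symmetric matrix function $W$, put $W_\sigma=P_\sigma WP_\sigma^\top$ and
\[
\mathcal L_\sigma[W]=\dot W_\sigma-A_\sigma W_\sigma-W_\sigma A_\sigma^\top .
\]
The next lemma is in the spirit of variable elimination in matrix inequalities~\cite{Boyd} and of the dual metrics of~\cite{CCM}.

\begin{lem}\label{lem:lift}
Let $W(t)\succeq0$ be of class $C^1$, with $W$ and $\dot W$ bounded. Suppose that
\begin{equation}\label{eq:lmi}
\mathcal L_\sigma[W](t)\succeq I\qquad(\sigma\in\mathcal M,\ t\in\mathcal T_\sigma).
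\end{equation}
Then there is a seamless controller with polynomial $\varphi$. It is time-invariant if $W$ and the data are.
\end{lem}
\begin{proof}
Replacing $W$ by $2W+\epsilon I$, with $\epsilon$ small, preserves \eqref{eq:lmi} and makes $W$ uniformly positive definite. Then $R=W^{1/2}$, $R^{-1}$ and $\dot R$ are bounded.

Fix $\sigma$ and drop it from the notation. Put $Y=PR$ and $H=AY-\dot Y$. By \eqref{eq:lmi}, there is $\alpha>0$, independent of $\sigma$ and $t$, with
\[
HY^\top+YH^\top=-\mathcal L[W]\preceq-2\alpha YY^\top .
\]
Let $J=Y^+Y$, an orthogonal projector, and set
\[
\tilde L=Y^+H-(I-J)(Y^+H)^\top-\alpha(I-J).
\]
Then $Y\tilde L=H$, and
\begin{align*}
\tilde L+\tilde L^\top&=Y^+(HY^\top+YH^\top)(Y^+)^\top-2\alpha(I-J)\\
&\preceq-2\alpha I .
\end{align*}
The matrix $L=(R\tilde L+\dot R)R^{-1}$ therefore satisfies $PL+\dot P=AP$. The control law is the lift
\begin{equation}\label{eq:law}
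F=Lz+(\partial_z\Pi)^+\big[G(t,\Pi,v)-\partial_t\Pi-\partial_z\Pi\,Lz\big].
\end{equation}
The part of the bracket that is linear in $z$ is $(AP-\dot P-PL)z=0$. So the bracket is $O(|z|^2+\mu)$, uniformly in $t$. For $\tilde z=R^{-1}z$ and every switching signal we obtain, almost everywhere,
\[
\tfrac{d}{dt}|\tilde z|\le-\alpha|\tilde z|+C|\tilde z|^2+C\mu .
\]
For small $\varepsilon$ the solution stays in a ball on which $C|\tilde z|\le\alpha/2$. Integration gives (S2) with rate $\alpha/2$, and Proposition~\ref{prop:lift} gives (S1).
\end{proof}

The controller \eqref{eq:law} has dimension $p\kappa+q(N-\kappa-1)$ and uses no resets. The plant input is continuous.

\section{Guarantees on the Boundedness of the State}\label{sec:guar}

\subsection{A Necessary and Sufficient Condition}

Take $\varphi=(s+\lambda)^N$ with $\lambda>0$. We build $W$ as a Gramian of curves that nearly solve all the linearized systems \eqref{eq:target} at once.

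A \emph{test curve} on $[\tau,\infty)$ is given by a smooth trajectory $(x,u)$ of the linearized plant, with outputs $y_i$, and by functions $g_1,\dots,g_q\in\ker\delta^{N-\kappa-1}$. Each $g_i$ is thus $e^{-\lambda t}$ times a polynomial of degree below $N-\kappa-1$. The curve $z$ and its \emph{defect} $d$ are
\begin{align*}
z&=\big(x,u,\dots,u^{(\kappa-1)},(\delta^{k-\kappa-1}g_i)_{i\le q,\,\kappa<k<N}\big),\\
d_i&=\delta^{\kappa+1}y_i-g_i .
\end{align*}
Among the linearized equations \eqref{eq:target} with $v=0$, only those for $\xi_{i,\kappa}$ can fail. So, for every $\sigma$ and $t\in\mathcal T_\sigma$,
\begin{equation}\label{eq:defect}
D(P_\sigma z)=A_\sigma P_\sigma z+B_\sigma(d_i)_{i\in\sigma},
\end{equation}
where the columns of $B_\sigma$ are the standard basis vectors of the coordinates $\xi_{i,\kappa}$, $i\in\sigma$.

Let $\ell=(\sigma,b)$ range over the pairs in which $b$ is a standard basis vector of the state space of $G_\sigma$. Call $\ell$ \emph{principal} if $b$ is a column of $B_\sigma$. The number of principal pairs does not depend on $N$, and only they need a small defect.

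\begin{lem}\label{lem:gram}
Let $\gamma>\beta>0$. Suppose that for each $\ell=(\sigma,b)$ and $\tau\ge0$ there is a test curve $z_\ell(\cdot,\tau)$ on $[\tau,\infty)$, with defect $d_\ell$, such that:
\begin{enumerate}
\item $z_\ell$, $\partial_tz_\ell$ and $d_\ell$ are continuous in $(t,\tau)$ and bounded by $Ce^{-\gamma(t-\tau)}$;
\item $P_\sigma(\tau)z_\ell(\tau,\tau)=b$ for $\tau\in\mathcal T_\sigma$;
\item for all $t\ge0$,
\[
\sum_{\ell\ \mathrm{principal}}\int_0^te^{2\beta(t-\tau)}|d_\ell(t,\tau)|^2\,d\tau\le\beta .
\]
\end{enumerate}
Then there is a seamless controller with polynomial $(s+\lambda)^N$.
\end{lem}
\begin{proof}
Put $W^\ell(t)=\int_0^te^{2\beta(t-\tau)}z_\ell z_\ell^\top d\tau$. By (i), $W^\ell$ is $C^1$ and bounded with its derivative.

Fix any $\sigma\in\mathcal M$ and $t\in\mathcal T_\sigma$. Write $w=P_\sigma(t)z_\ell(t,\tau)$ and $r=B_\sigma(d_{\ell,i})_{i\in\sigma}$. By \eqref{eq:defect},
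\begin{multline*}
\mathcal L_\sigma[W^\ell]=ww^\top\big|_{\tau=t}\\
+\int_0^te^{2\beta(t-\tau)}\big(2\beta ww^\top+rw^\top+wr^\top\big)\,d\tau .
\end{multline*}
Completing the square bounds the parenthesis below by
\[
-\tfrac1{2\beta}rr^\top\succeq-\tfrac1{2\beta}|d_\ell|^2B_\sigma B_\sigma^\top .
\]
Let $W'$ be the sum of the $W^\ell$ over the principal pairs, and $W''$ the sum over all pairs. By (ii), the terms at $\tau=t$ add up to at least $B_\sigma B_\sigma^\top$ for $W'$ and at least $I$ for $W''$. Using (iii) for $W'$ and (i) for $W''$, we get
\[
\mathcal L_\sigma[W']\succeq\tfrac12B_\sigma B_\sigma^\top,\qquad
\mathcal L_\sigma[W'']\succeq I-C_1B_\sigma B_\sigma^\top,
\]
with $C_1>0$ independent of $\sigma$ and $t$. Hence $W=W''+2C_1W'$ satisfies \eqref{eq:lmi}, and Lemma~\ref{lem:lift} applies.
\end{proof}

\begin{thm}[Seamless switching]\label{thm:main}
Let $\mathcal M$ be a family of invertible selections satisfying Assumption~\ref{as:nom}. The following are equivalent.
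\begin{enumerate}
\item Every $\sigma\in\mathcal M$ is minimum phase.
\item For every $\lambda>0$ and all sufficiently large $N$, there is a seamless controller with polynomial $(s+\lambda)^N$.
\item For each constant switching signal, some controller satisfies {\rm(S1)} and {\rm(S2)} with some Hurwitz polynomial.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (ii) implies (iii).

\emph{(i) implies (ii).} Choose $0<\beta<\gamma<\gamma'$, with $\gamma'$ below $\lambda$ and below the decay rates of all the zero dynamics. Write $\theta=t-\tau$.

For $\ell=(\sigma,b)$, solve $\dot\omega=A_\sigma\omega$ with $\omega(\tau)=b$. The linearization of \eqref{eq:XU} maps this solution to a trajectory of the linearized plant. That trajectory and each of its time derivatives are continuous in $(t,\tau)$ and are $O(e^{-\gamma'\theta})$, uniformly in $\tau$.

For $i\in\sigma$ take $g_i=\delta^{\kappa+1}y_i$. Then $d_i=0$, and condition (ii) of Lemma~\ref{lem:gram} holds. For $j\notin\sigma$ and $\ell$ not principal, take $g_j=0$.

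Now let $\ell$ be principal and $j\notin\sigma$. Then $\eta(\tau)=0$, one component of $y_\sigma$ equals $\theta^\kappa e^{-\lambda\theta}/\kappa!$, and the others vanish. So the plant trajectory does not depend on $N$. Consider the functions
\[
\psi_\tau(\theta)=(\delta^{\kappa+1}y_j)(\tau+\theta).
\]
They lie in the Banach space $\mathcal C$ of continuous $\psi$ on $[0,\infty)$ with $e^{\gamma\theta}\psi(\theta)\to0$, normed by $\sup e^{\gamma\theta}|\psi|$. Both $\psi_\tau$ and $\psi_\tau'$ are uniformly $O(e^{-\gamma'\theta})$. Hence $\tau\mapsto\psi_\tau$ is continuous in $\mathcal C$, and its range is precompact by the Arzel\`a--Ascoli theorem.

The functions $\theta^ke^{-\lambda\theta}$ span a dense subspace of $\mathcal C$. Indeed, suppose a finite measure annihilates every $\theta^ke^{-(\lambda-\gamma)\theta}$. Its Laplace transform then vanishes to infinite order at $\lambda-\gamma>0$, so the measure is zero.

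Given $\epsilon>0$, choose $\psi^1,\dots,\psi^m$ in that subspace so that every $\psi_\tau$ is within $\epsilon/2$ of one of them. Use the Schauder projection
\[
g_j=\frac{\sum_ka_k(\tau)\psi^k(\theta)}{\sum_ka_k(\tau)},\quad
a_k=\max\{0,\epsilon-\|\psi_\tau-\psi^k\|\}.
\]
It is continuous in $\tau$ and gives $|d_j|\le\epsilon e^{-\gamma\theta}$. The sum in Lemma~\ref{lem:gram}(iii) is then at most $pq|\mathcal M|\epsilon^2/(2\gamma-2\beta)$. Fix $\epsilon$ so that this is at most $\beta$. For all large $N$, the finitely many $\psi^k$ lie in $\ker\delta^{N-\kappa-1}$, and Lemma~\ref{lem:gram} applies.

\emph{(iii) implies (i).} Fix $\sigma$ and drop it from the notation. The linearization of \eqref{eq:inv} is $\dot\eta=A^0\eta+\sum_{k\le\kappa}C_k(t)y^{(k)}$. Subtract $C_\kappa y^{(\kappa-1)}$ from $\eta$, and repeat to remove all output derivatives. This gives a variable $\tilde\eta$ with
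\begin{equation}\label{eq:tilde}
D\tilde\eta=A^0\tilde\eta+B^0(t)y,
\end{equation}
where $B^0$ is bounded and $\tilde\eta=\eta$ when $y\equiv0$.

As a linear function of $(x,u_0,u_1,\dots)$, $\tilde\eta$ involves no $u_k$. Otherwise, for the largest such $k$, only the left side of \eqref{eq:tilde} would involve $u_{k+1}$. Thus $\tilde\eta=E(t)x$ with $E$ bounded. Equation \eqref{eq:tilde} is then an identity in $(x,u_0)$, valid for all bounded measurable inputs.

Let $r$ be a smooth signal, bounded with its derivatives. Run the controller from $(x,c)(t_0)=(\epsilon x_0,0)$ with reference $\epsilon r$, divide by $\epsilon$, and let $\epsilon\to0$. By (S2), along a subsequence the plant states converge locally uniformly and the inputs converge weak-$*$. The limit solves the linearized plant. It satisfies $\varphi(D)(y-r)=0$ and the bound (S2) on $x$. We use two such limits.

First take a unit vector $\eta_0$, $x_0=\partial_\eta X(t_0,0)\eta_0$ and $r=0$. The limit has $\tilde\eta^1(t_0)=\eta_0$ and an output $y^1\in\ker\varphi(D)$. Both are $O(e^{-\alpha(t-t_0)})$. So is each derivative of $y^1$, because $\ker\varphi(D)$ is finite-dimensional and shift-invariant.

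Next take $x_0=0$ and $r=\chi_hy^1$. Here $0<h\le1$, and $\chi_h$ is a smooth function of $t-t_0$ with values in $[0,1]$, equal to $0$ up to $t_0+h$ and to $1$ from $t_0+2h$ on. By (S2), $x=0$ on $[t_0,t_0+h]$. So $y-r$ vanishes there, and hence everywhere. Also $|\tilde\eta^2(t)|\le C_he^{-\alpha(t-t_0)/2}$.

The difference $\tilde\eta^1-\tilde\eta^2$ solves \eqref{eq:tilde} with input $(1-\chi_h)y^1$. Let $\Phi$ be the transition matrix of $A^0$. For $t\ge t_0+2h$,
\[
\tilde\eta^1(t)-\tilde\eta^2(t)=\Phi(t,t_0)(\eta_0+\eta'),\qquad|\eta'|\le Ch,
\]
with $C$ independent of $t_0$, $\eta_0$ and $h$. Fix $h$ with $Ch\le1/2$ and take the supremum over $\eta_0$. This gives
\[
\|\Phi(t,t_0)\|\le C'e^{-\alpha(t-t_0)/2}+\tfrac12\|\Phi(t,t_0)\| .
\]
Since $A^0$ is bounded, $\sigma$ is minimum phase.
\end{proof}

\subsection{Explicit Orders}

Theorem~\ref{thm:main} gives no formula for $N$. We now give one in two cases. In the first, the selections need not be regular at the same times, as in an atlas of flat outputs~\cite{KLO}.

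\begin{thm}[Flat outputs]\label{thm:flat}
Let $\rho>0$. Suppose that each $\sigma\in\mathcal M$ satisfies Definition~\ref{def:inv} with $n_\sigma=0$, and with the bounds of Assumption~\ref{as:nom}, at all times within $2\rho$ of $\mathcal T_\sigma$. Let $N\ge2\kappa$. Then, for all sufficiently large $\lambda$, there is a seamless controller with polynomial $(s+\lambda)^N$.
\end{thm}
\begin{proof}
Let $\lambda\ge1$, $\beta=\lambda/2$, $\gamma=3\lambda/4$ and $\theta=t-\tau$. Let $\chi(\theta)$ be smooth, equal to $1$ near $0$ and to $0$ for $\theta\ge\rho$. Put $a_\sigma(\tau)=\max\{0,1-\operatorname{dist}(\tau,\mathcal T_\sigma)/\rho\}$.

Let $\ell=(\sigma,b)$, with $b$ the basis vector of $\xi_{i,k}$. Set
\[
y_i=a_\sigma(\tau)\chi(\theta)\,\theta^ke^{-\lambda\theta}/k!,
\]
and let the other components of $y_\sigma$ vanish. The linearization of \eqref{eq:XU}, extended by zero, gives a trajectory of the linearized plant.

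Each deck output is obtained from $y_\sigma$ by a linear differential operator of order at most $\kappa-1$, whose coefficients have bounded derivatives. Hence $y_j=e^{-\lambda\theta}\psi_j(\theta)$ with $|\psi_j^{(N)}|\le C\lambda^{\kappa-1}$, where $C$ is independent of $\lambda$ and $\tau$.

For every $j$, let $g_j$ be $e^{-\lambda\theta}$ times the Taylor polynomial of $\psi_j^{(\kappa+1)}$ at $0$ of degree $N-\kappa-2$. (This is zero if $N=\kappa+1$.) Conditions (i) and (ii) of Lemma~\ref{lem:gram} hold. By Taylor's theorem,
\[
|d_j|\le C\lambda^{\kappa-1}\theta^{N-\kappa-1}e^{-\lambda\theta}.
\]
The sum in condition (iii) is thus at most $C\lambda^{4\kappa-2N-1}\le C/\lambda$. This is below $\beta$ for large $\lambda$.
\end{proof}

At an equilibrium, an algebraic argument allows zero dynamics and needs no high gain. Let $m_i(s)$ be the least common multiple of the minimal polynomials of the matrices $A_\sigma^0$ with $i\in\sigma$. Take $m_i=1$ if there are none, and put $\zeta=\max_i\deg m_i$.

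\begin{thm}[Equilibria]\label{thm:eq}
Suppose that the maps in Assumption~\ref{as:nom} do not depend on $t$ and that every $\sigma\in\mathcal M$ is minimum phase. Then, for every monic Hurwitz $\varphi$ of degree $N\ge\kappa+\zeta+1$, there is a time-invariant seamless controller with polynomial $\varphi$.
\end{thm}
\begin{proof}
Take $\lambda=0$ and work with the linearization. We show that the modes act through one common stable operator on a quotient space, and through another on the corresponding kernels.

\emph{Step 1: the quotient.} Let $M$ be the space of linear forms in $(x,u_0,u_1,\dots)$. It is a finitely generated $\R[D]$-module. For each $\sigma$, the components of $\eta_\sigma$ and the forms $D^ky_i$, $i\in\sigma$, $k\ge0$, are a basis of $M$ over $\R$.

Let $V$ be the space of linear forms in $z$. Let $\iota:V\to M$ fix the forms in $\bar x$ and send $\xi_{i,k}$ to $D^ky_i$. Let $V_\sigma\subset V$ be the row space of $P_\sigma$, and define $T_\sigma(aP_\sigma)=aA_\sigma P_\sigma$ on it. The operator $T_\sigma$ is Hurwitz, since $A_\sigma$ is block triangular with Hurwitz diagonal blocks.

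For a polynomial $a=\sum_{k<N}a_ks^k$, write $a\cdot\xi_i=\sum a_k\xi_{i,k}$ and $a^*=a_{N-1}$. An element of $V_\sigma$ and its image have the form
\begin{equation}\label{eq:T}
\begin{aligned}
e_\sigma&=c_\sigma\eta_\sigma+\textstyle\sum_{i\in\sigma}a_{\sigma i}\cdot\xi_i,\\
T_\sigma e_\sigma&=c_\sigma D\eta_\sigma+\textstyle\sum_{i\in\sigma}(sa_{\sigma i}-a_{\sigma i}^*\varphi)\cdot\xi_i ,
\end{aligned}
\end{equation}
with $c_\sigma$ a row vector. Let $\bar\iota:V\to\bar M=M/\varphi(D)M$ be induced by $\iota$. By \eqref{eq:T}, $\bar\iota\,T_\sigma=D\,\bar\iota$ on $V_\sigma$. The space $\bar M$ is finite-dimensional, and $D$ is Hurwitz on it. The subspace $K_\sigma=V_\sigma\cap\ker\bar\iota$ is invariant under $T_\sigma$.

\emph{Step 2: the kernels.} We claim that if $e_\sigma\in K_\sigma$ and $\sum_\sigma e_\sigma=0$, then $\sum_\sigma T_\sigma e_\sigma=0$.

Put $a_i=\sum_{\sigma\ni i}a_{\sigma i}$. The memory coordinates cancel in $\sum_\sigma e_\sigma$, so $\deg a_i\le\kappa$.

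Fix $i$ and $\sigma\ni i$. Since $m_i(A_\sigma^0)=0$, the components of $m_i(D)\eta_\sigma$ are combinations of the $D^ky_j$ with $j\in\sigma$ and $k<\kappa+\deg m_i$. In particular, $m_i(D)M$ lies in the free module generated by $y_\sigma$. Write $\iota e_\sigma=\varphi(D)w_\sigma$, apply $m_i(D)$, and compare the coefficients of $y_i$. This gives polynomials $r_{\sigma i}$ and $b_{\sigma i}$ with
\[
r_{\sigma i}+m_ia_{\sigma i}=\varphi\,b_{\sigma i},\qquad\deg r_{\sigma i}<\kappa+\deg m_i .
\]
Sum over $\sigma\ni i$. The left side then has degree at most $\kappa+\zeta<N$ and is divisible by $\varphi$, so it is zero. Thus $m_ia_i=-\sum_\sigma r_{\sigma i}$, which gives $\deg a_i\le\kappa-1$.

It follows that $a_i^*=0$ and $\deg(sa_i)\le\kappa$. By \eqref{eq:T},
\[
\sum_\sigma T_\sigma e_\sigma=\sum_\sigma c_\sigma D\eta_\sigma+\sum_i(sa_i)\cdot\xi_i .
\]
This is a form in $\bar x$ alone, so $\iota$ fixes it. Its image under $\iota$ is $D\iota\sum_\sigma e_\sigma=0$, which proves the claim.

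Hence one operator $T$ on $K=\sum_\sigma K_\sigma$ agrees with $T_\sigma$ on every $K_\sigma$. It is Hurwitz, because it is Hurwitz on invariant subspaces that span $K$.

\emph{Step 3: the matrix $W$.} Choose inner products $Q_0$ on $K$ and $Q_1$ on $\bar M$ with $Q_0(Te,e)<0$ and $Q_1(De,e)<0$ for $e\ne0$. Extend $Q_0$ to an inner product on $V$, and put $Q=Q_0+\nu\,Q_1(\bar\iota\,\cdot,\bar\iota\,\cdot)$. On $V_\sigma$,
\[
Q(T_\sigma e,e)=Q_0(T_\sigma e,e)+\nu\,Q_1(D\bar\iota e,\bar\iota e).
\]
The last term is negative off $K_\sigma$ and zero on $K_\sigma$. The first term is negative on $K_\sigma\setminus\{0\}$. By compactness of the unit sphere (Finsler's lemma), the sum is negative definite on every $V_\sigma$ for large $\nu$. So the matrix $W$ of $Q$ satisfies $A_\sigma W_\sigma+W_\sigma A_\sigma^\top\prec0$ for all $\sigma$. A multiple of it satisfies \eqref{eq:lmi}, and Lemma~\ref{lem:lift} applies.
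\end{proof}

\subsection{Incompatible References}\label{sec:large}

We now drop the nominal trajectory. Let the system and its inverses be time-invariant. Let every $\sigma\in\mathcal M$ be invertible near all trajectories whose jets $\bar x$ lie in an open set $\Omega$. Fix $\lambda>0$ and smooth references that are bounded with each of their derivatives.

The \emph{plan} for $\sigma$ from $(t_0,\bar x_0)$ is the trajectory obtained through \eqref{eq:inv} and \eqref{eq:XU} by solving
\[
\delta^{\kappa+1}(y_\sigma-y_\sigma^d)=0
\]
with initial data $\pi_\sigma(\bar x_0)$. It is the motion produced by an ordinary linearizing law for $\sigma$. The next assumption says that these laws are safe when switched every $\tau_d$ units of time.

\begin{assumpt}[Margin]\label{as:margin}
There are $\tau_d>0$ and compact sets $\mathcal K_0\subset\operatorname{int}\mathcal K$ and $\mathcal K\subset\mathcal K_1\subset\Omega$ with the following property. For every $\sigma$, $t_0\ge0$ and $\bar x_0\in\mathcal K$, the plan exists on $[t_0,t_0+\tau_d]$, and its jet $\bar x$ stays in $\mathcal K_1$ and ends in $\mathcal K_0$. Its input derivatives up to order $\kappa+1$ are uniformly bounded.
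\end{assumpt}

\begin{thm}[Removing a dwell time]\label{thm:large}
Let Assumption~\ref{as:margin} hold and let $\varepsilon>0$. There are $N$ and a finite-dimensional controller with resets, using a reference preview of length $\tau_d$ and no future values of $\sigma$, with the following property. For every $\bar x(0)\in\mathcal K$ and every piecewise-constant, right-continuous switching signal:
\begin{enumerate}
\item $x$ and $u$ are continuous, and $\bar x(t)$ stays in $\Omega$ and within $\varepsilon$ of $\mathcal K_1$;
\item if $y_i$ becomes active at time $t'$, then, as long as it stays active,
\[
\delta^N(y_i-y_i^d)=0,\qquad|y_i-y_i^d|\le Ce^{-\lambda(t-t')/2},
\]
with $C$ independent of the switching signal.
\end{enumerate}
\end{thm}
\begin{proof}
Decrease $\varepsilon$ so that the closed $\varepsilon$-neighborhoods of $\mathcal K_0$ and $\mathcal K_1$ lie in $\mathcal K$ and $\Omega$, respectively. Let $t_k=k\tau_d$, and suppose inductively that $\bar x\in\mathcal K$ just before $t_k$.

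\emph{Reset.} Let $\hat x(t)$ be the jet of the plan for $\sigma(t_k)$ from this point, and let $\hat y_i$ be its outputs. Reset $\bar x$ to $\hat x(t_k)$. This preserves $\pi_{\sigma(t_k)}$. It therefore preserves $x$, $u_0$, and $\xi_{i,0},\dots,\xi_{i,\kappa}$ for all outputs active at $t_k$.

\emph{Memory.} For every $i$, put $\hat g_i^k=\delta^{\kappa+1}(\hat y_i-y_i^d)$ on $[t_k,t_{k+1})$ and $\hat g_i^k=0$ afterwards. Note that $\hat g_i^k=0$ if $i\in\sigma(t_k)$. Let $g_i^k$ be the orthogonal projection of $\hat g_i^k$ onto $\ker\delta^{N-\kappa-1}$ in $L^2([t_k,\infty),e^{\lambda(t-t_k)}dt)$.

The functions $\hat g_i^k$ are uniformly bounded in $C^1[t_k,t_{k+1})$. After a time shift, they all lie in one compact subset of this $L^2$ space. The Laguerre functions are complete in $L^2[0,\infty)$. So, given $\epsilon>0$, one value of $N$ ensures $\|g_i^k-\hat g_i^k\|\le\epsilon$ for all plans.

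Whenever $y_i$ becomes active during $[t_k,t_{k+1})$, store $g_i=g_i^k$. Keep it until $y_i$ is dropped.

\emph{Flow.} Let $G_\sigma$ be \eqref{eq:target} for the polynomial $(s+\lambda)^{\kappa+1}$, with $v_i=\delta^{\kappa+1}y_i^d+g_i$. Between resets, with $\sigma=\sigma(t)$, use the lift
\[
\dot{\bar x}=\dot{\hat x}+(\partial_{\bar x}\pi_\sigma)^+\big[G_\sigma(\pi_\sigma,v)-\partial_{\bar x}\pi_\sigma\,\dot{\hat x}\big].
\]
As in Proposition~\ref{prop:lift}, this is consistent with the plant, and $\delta^{\kappa+1}(y_i-y_i^d)=g_i$ throughout each interval of activity.

The plan is a true trajectory. So the bracket vanishes for every $\sigma$ when $\bar x=\hat x$ and $g=\hat g^k$. As long as $|\bar x-\hat x|\le\varepsilon$, Gronwall's inequality gives
\[
|\bar x(t)-\hat x(t)|\le C\sum_i\int_{t_k}^{t}\mathbf 1_{i\in\sigma(\tau)}|g_i-\hat g_i^k|\,d\tau
\]
on $[t_k,t_{k+1})$, with $C$ independent of $N$.

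If the current activation of $y_i$ began in $[t_k,t_{k+1})$, then $g_i-\hat g_i^k=g_i^k-\hat g_i^k$. If it began in an earlier window $l$, then $i\in\sigma(t_k)$, and both $\hat g_i^k$ and $\hat g_i^l$ vanish after $t_k$. In that case $g_i-\hat g_i^k=g_i^l-\hat g_i^l$, and only one such $l$ occurs for each $i$. Each integral is thus at most $2\sqrt{\tau_d}\,\epsilon$. For small $\epsilon$ we get $|\bar x-\hat x|\le\varepsilon/2$ on the whole window. This proves (i) and closes the induction.

Finally, $\delta^{N-\kappa-1}g_i=0$ gives the equation in (ii). The first $\kappa$ derivatives of the error at $t'$ are bounded, and $\|g_i^k\|\le\|\hat g_i^k\|\le C$. Variation of constants and the Cauchy--Schwarz inequality give the decay bound.
\end{proof}

\begin{cor}\label{cor:semi}
Suppose that every selection is globally invertible, and that \eqref{eq:inv} is input-to-state stable~\cite{Sontag} with respect to $(y_\sigma,\dots,y_\sigma^{(\kappa)})$. Then, for any compact set of initial states, the conclusions of Theorem~\ref{thm:large} hold with suitable $\tau_d$ and $\mathcal K_1$. No compatibility of the references is required.
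\end{cor}
\begin{proof}
Along a plan, each derivative of $y_\sigma-y_\sigma^d$ tends to zero, uniformly over compact sets of initial data and over $t_0$. So $\eta$ is uniformly bounded and eventually enters a ball determined by the references alone.

By \eqref{eq:XU}, $\bar x$ and each input derivative are continuous functions of $\eta$ and finitely many derivatives of $y_\sigma$. Hence they are uniformly bounded, and $\bar x$ enters and stays in a fixed closed ball $\mathcal K_0$. Take a larger ball $\mathcal K$ containing the initial states, and then take $\tau_d$ and $\mathcal K_1$ large. Assumption~\ref{as:margin} follows.
\end{proof}

\section{Examples}\label{sec:ex}

A \emph{common extension} is a time-invariant dynamic compensator with $p$ new inputs such that the composite system is control-affine and every selection has a vector relative degree at the equilibrium at the origin. The architecture of~\cite{Melds,Dexterity} then imposes $\varphi_i(D)(y_i-y_i^d)=0$ on the active outputs by static feedback. Here $\varphi_i$ is any monic Hurwitz polynomial whose degree is the relative degree $r_i$ of $y_i$.

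\paragraph{Flat outputs with no common extension.}
Take two double integrators with positions $w_1,w_2$, and the deck
\[
y_1=w_1,\quad y_2=w_2,\quad y_3=w_2+\dot w_1,\quad y_4=w_1+\dot w_2 .
\]
The selections $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$ are flat, with $\kappa=3$. Suppose they had a common extension. If $r_1\le r_2$, then $y_3$ has the same decoupling row as $y_1$, and $\{1,3\}$ is singular. So $r_1>r_2$. By symmetry $r_2>r_1$, a contradiction. Theorem~\ref{thm:eq} nevertheless gives a seamless controller for every Hurwitz polynomial of degree at least $4$.

\paragraph{Zero dynamics that no gains can reconcile.}
Take two chains of four integrators with outputs $w_1,w_2$. Let $a=(s+1)^3$, $b=(s+16)^3$, and
\begin{align*}
y_1&=w_1,& y_3&=b(D)w_1+a(D)w_2,\\
y_2&=w_2,& y_4&=a(D)w_1+b(D)w_2 .
\end{align*}
The selections $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$ each have a vector relative degree. Their zero dynamics have minimal polynomials $a$, $b$, $b$ and $a$. Here $\kappa=4$ and $\zeta=6$, so Theorem~\ref{thm:eq} applies to every Hurwitz polynomial of degree at least $11$.

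\begin{prop}
For these four selections, no common extension and no choice of $\varphi_1,\dots,\varphi_4$ give a closed loop satisfying {\rm(S2)} for all switching signals, even with zero references.
\end{prop}
\begin{proof}
Suppose (S2) holds. It passes to the linearization, so we may assume that the extension is linear.

The modes $\{1,3\}$ and $\{1,4\}$ both preserve the subspace $y_1=\dots=y_1^{(r_1-1)}=0$. On it one scalar input remains, and $y_3=a(D)w_2$, $y_4=b(D)w_2$. So $w_2$ has relative degree $r=r_3+3=r_4+3$ there. The $r$ independent forms $w_2,\dots,w_2^{(r-1)}$ evolve under the companion matrix of $\varphi_3a$ in the first mode and of $\varphi_4b$ in the second.

Fast periodic switching approximates any convex combination of these two matrices, so every such combination is Hurwitz~\cite{Liberzon}. Hence $(\varphi_3a/\varphi_4b)(\mathrm i\omega)$ is never a negative real number. Its continuous phase, which starts from $0$ at $\omega=0$, stays in $(-\pi,\pi)$. (This is the usual phase test for a segment of polynomials~\cite{BCK}.) The modes $\{2,3\}$ and $\{2,4\}$ give the same conclusion for $\varphi_3b/\varphi_4a$.

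Subtracting the two phases shows that the phase of $a/b$ stays in $(-\pi,\pi)$. But at $\omega=4$ it equals
\[
3\big(\arctan4-\arctan\tfrac14\big)=3\arctan\tfrac{15}8>\pi .\qedhere
\]
\end{proof}

\paragraph{A maneuver through singularities.}
Consider the unicycle $\dot x_1=v\cos x_3$, $\dot x_2=v\sin x_3$, $\dot x_3=w$. The output $(x_1,x_2)$ is flat where $v\ne0$. The output $(x_3,\,x_1\sin x_3-x_2\cos x_3)$ is flat where $w\ne0$. Both have index $\kappa=2$.

Take a nominal maneuver that is bounded with its derivatives and satisfies $|v|+|w|\ge2c_0>0$. It may contain straight segments, reversals and turns on the spot. Allow the first output when the nominal $|v|\ge c_0$, and the second when the nominal $|w|\ge c_0$. Theorem~\ref{thm:flat} gives local exponential stability under every such schedule, with error polynomial $(s+\lambda)^4$ and $\lambda$ large.

\section{Discussion}

The dwell time and the common prolongation come from identifying the controller state with true derivatives of all outputs. Once inactive outputs are released from that role, stable zero dynamics are the only local condition left. The switching signal is arbitrary, so the guarantees also hold along solutions generated by a state-dependent supervisor.

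There are costs. The error equation generally has higher order than the relative degree, and the second example shows that the original order cannot always be kept. We do not claim that the orders in Theorems~\ref{thm:flat} and~\ref{thm:eq} are minimal. The neighborhood and overshoot in the local results depend on $\varphi$ and may deteriorate for fast poles. In Theorem~\ref{thm:large}, a newly activated output imitates the running plan for up to $\tau_d$ before it converges. There the dwell time becomes a transient of the entering output and no longer constrains the supervisor. All results assume an exact model and a measured state.

\section{Conclusions}

Near a nominal trajectory, a finite family of uniformly invertible output selections can be switched seamlessly and stably at an arbitrary rate exactly when each selection is exponentially minimum phase. Explicit controller orders are available at equilibria and for flat outputs. With resets and finite reference preview, the construction extends to large reference mismatch under a margin condition.

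\textbf{Future directions.}
(1) The least possible order of the error equation.
(2) Large mismatch without resets or preview.
(3) Output feedback and model uncertainty.

\end{document}
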